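# Global stability of multiclass fluid networks: a linear program if no two routing cycles meet, undecidable otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a multiclass fluid network is stable under all work-conserving policies. The directed graph of permitted moves between stations is given, while the number of classes, their routing and their rates are arbitrary. For a unidirectional ring with any number of stations, we show that stability is equivalent to the load condition together with the infeasibility of one linear program. More generally, if no station lies on two directed cycles, stability can be tested by linear programming, and every stable network has a convex piecewise linear Lyapunov function. Both statements fail on every other graph: stability is then undecidable, and some stable network has no convex Lyapunov function.

## 1 Introduction

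A multiclass network can be unstable under a work-conserving policy even though every station has load less than one (Kumar and Seidman [15], Rybko and Stolyar [16]). Since fluid stability implies stochastic stability (Dai [6]), much effort has gone into finding the fluid networks that are *globally stable*, that is, stable under all work-conserving policies.

Botvich and Zamyatin [3], Dai and Weiss [9], and Down and Meyn [10] derived sufficient conditions from convex piecewise linear Lyapunov functions. Bertsimas, Gamarnik and Tsitsiklis [1] proved that for two stations a linear program gives the exact answer, and that its dual produces such a function. They left two questions. What is the exact condition for more stations? Does every globally stable network have a convex Lyapunov function?

Dai and Vande Vate [8] made the two-station condition explicit for deterministic routes. Dai, Hasenbein and Vande Vate [7] studied a line that goes twice around a ring of three stations. They showed that its global stability region is not monotone in the service times and is not determined by static priorities, and that the general condition conjectured in [1] is not necessary. They also determined the largest monotone subset of that region. For rings in which the service rate depends only on the station, the load condition suffices (Tassiulas and Georgiadis [18], Dai and Weiss [9]; see also Bouillard [4]). Zhao, Gurvich and Hasenbein [19] note that no complete characterization is available beyond two stations.

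Continuous Lyapunov functions exist for stable networks (Schönlein and Wirth [17]), but that result says nothing about convexity. Gamarnik [11] and Gamarnik and Katz [12] proved undecidability for discrete systems under one specified policy. The construction in [12] uses finite buffers and zero service times.

We answer both questions of [1] for every graph of moves between stations. Our results are as follows.

1. In Section 3 we find the exact global stability region of every unidirectional ring. The number of stations, the number of laps, the proportional routing and the service rates are arbitrary. The test is a linear program, and its dual gives a Lyapunov function with one linear piece per station. Every two-station network is a ring, so this contains the characterization in [1]. It also gives the full region for the network of [7]. The test extends to all graphs in which no station lies on two directed cycles.

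2. In Sections 4 and 5 we prove that on each fixed graph in which some station lies on two directed cycles, global stability is undecidable. The networks have deterministic routes, infinite buffers and positive service times. The number of classes is not bounded.

3. In Section 5 we construct, on each such graph, a globally stable network with no convex, or even quasi-convex, Lyapunov function.

All results concern the fluid model.

## 2 Notation

There are $n$ classes and $J$ stations. Station $j$ serves the nonempty set of classes $\sigma_j$. Class $k$ has external arrival rate $\alpha_k\ge0$ and service time $m_k=1/\mu_k>0$. A fraction $P_{kl}$ of the output of class $k$ joins class $l$, where $P$ is substochastic with spectral radius less than one. Put

$$R=P'-I,\qquad \bar\alpha=(I-P')^{-1}\alpha,\qquad w_j(f)=\sum_{k\in\sigma_j}m_kf_k,\qquad \rho_j=w_j(\bar\alpha).$$

Let $D_k(t)$ be the amount of class $k$ served in $[0,t]$. The trajectory is

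$$Q(t)=Q(0)+\alpha t+RD(t).$$

The process $D$ is *feasible* if $D(0)=0$, $Q\ge0$, and $D$ and all the idle times $U_j(t)=t-w_j(D(t))$ are nondecreasing. Station $j$ *works at full rate* on an interval if $U_j$ is constant there. A feasible process is *work-conserving* if each station works at full rate on every interval on which it is nonempty. As in [1], the network is *globally stable* if every work-conserving trajectory is zero from some time on.

The workload $w_j((I-P')^{-1}Q(t))$ has derivative $\rho_j-1+\dot U_j$. Hence global stability requires the load condition

$$\rho_j<1,\qquad j=1,\dots,J. \tag{1}$$

A *Lyapunov function* is a function $\Phi:\mathbb R^n_+\to\mathbb R$ that strictly decreases along every work-conserving trajectory as long as the trajectory is nonzero. The ones we construct decrease at rate at least one.

Feasible processes are uniformly Lipschitz. We use two standard facts about Lipschitz functions. A nonnegative one has derivative zero almost everywhere on its zero set. Consequently, at almost every time, the derivative of a finite maximum equals the derivative of each term that attains it.

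The *station graph* has an arc $i\to j$, for $i\ne j$, if $P_{kl}>0$ for some $k\in\sigma_i$ and $l\in\sigma_j$. Moves within a station are always allowed and do not count as cycles. A *network on* a finite directed graph $G$ is one whose station graph is a subgraph of $G$. In algorithmic statements all data are rational.

The next two lemmas let us design trajectories without attending to work conservation.

**Lemma 1** *For every feasible $D^0$ there is a work-conserving $D$, with the same initial state, such that $D(t)\ge D^0(t)$ for all $t$.*

**Proof:** The feasible processes that dominate $D^0$ form a compact set under locally uniform convergence. Let $D$ maximize $\int_0^\infty e^{-t}\sum_kD_k(t)\,dt$ over this set. If $D$ is not work-conserving, there are a class $k\in\sigma_j$, an interval $[s,t]$ and an $\eta>0$ with $Q_k\ge\eta$ on $[s,t]$ and $U_j(t)>U_j(s)$. After time $s$, replace $D_k$ by

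$$\tilde D_k(u)=\begin{cases}D_k(u)+\min\{\eta,\ \mu_k(U_j(u)-U_j(s))\},&s\le u\le t,\\ \max\{D_k(u),\tilde D_k(t)\},&u>t.\end{cases}$$

On $[s,t]$ the extra service uses only idle time, and after $t$ the increments of $\tilde D_k$ are at most those of $D_k$. The other queues can only grow. Queue $k$ stays nonnegative on $[s,t]$, and afterwards it is not served until $\tilde D_k$ and $D_k$ agree again. The new process is thus feasible, which contradicts maximality. $\square$

**Lemma 2** *Let $D\ge D^0$ be feasible processes with the same initial state, and let $Q^0$ be the trajectory of $D^0$.*

*(a) If $D(s)=D^0(s)$ on $\sigma_j$, and station $j$ works at full rate on $[s,t]$ under $D^0$, then $D=D^0$ on $\sigma_j$ throughout $[s,t]$.*

*(b) Let $S$ be a set of classes on which $Q^0(t)=0$. If $D_l(t)=D^0_l(t)$ for every class $l\notin S$ that feeds $S$, then $D(t)=D^0(t)$ on $S$.*

**Proof:** Let $E=D-D^0\ge0$. In (a), $w_j(E)$ is zero at $s$ and nonincreasing on $[s,t]$. In (b), nonnegativity of $Q(t)$ on $S$ gives $E_S(t)\le P_{SS}'E_S(t)$. Iterating gives $E_S(t)=0$, because the powers of $P_{SS}$ tend to zero. $\square$

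## 3 Stability conditions for ring networks

A network is a *ring* if fluid served at station $j$ can only stay at $j$, move to $j+1$, or leave. Station indices are taken modulo $J$, and $J=1$ is allowed. Arrivals and exits may occur anywhere.

The following decomposition suggests our test. Start from a time at which station $j+1$ is empty. Go back to the last time at which station $j$ was empty, then do the same for $j-1$, and so on. This cuts a trajectory into phases. At the start of phase $j$ station $j$ is empty, and during the phase it works at full rate. A similar backward chain is used for tandem networks by Bouillard, Jouhet and Thierry [5].

Asking for a cycle of $J$ phases that returns to its initial state gives a linear program, which we call RLP. Its variables are $\tau_j\ge0$ and $x^j,f^j\in\mathbb R^n_+$ for $j=1,\dots,J$, and its constraints are

$$x^{j+1}=x^j+\alpha\tau_j+Rf^j, \tag{2}$$

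$$x^j_k=0\quad(k\in\sigma_j),\qquad w_j(f^j)=\tau_j,\qquad w_i(f^j)\le\tau_j\quad(i\ne j), \tag{3}$$

$$\tau_1+\dots+\tau_J=1. \tag{4}$$

For $J=2$ this is a form of the program DLP[2] of [1]. In phase $j$, RLP allows all the other stations to idle while nonempty, so it appears to be only a relaxation. We show that it is exact.

### 3.1 Sufficient conditions for stability

Let $F_j=\{f\ge0: w_j(f)=1,\ w_i(f)\le1\text{ for all }i\}$. We use duality as in [1] to obtain a Lyapunov function of the type used in [3, 9, 10].

**Theorem 1** *Suppose that a ring satisfies (1) and that RLP is infeasible. Then there are vectors $L^1,\dots,L^J$ with*

$$L^j\cdot(\alpha+Rf)\le-1\quad(f\in F_j),\qquad L^j_k\le L^{j-1}_k\quad(k\notin\sigma_j). \tag{5}$$

*For any such vectors, $\Phi(x)=\max_jL^j\cdot x$ is positive for $x\ne0$ and decreases at rate at least one along work-conserving trajectories while they are nonzero. In particular, the ring is globally stable.*

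**Proof:** Let the nonnegative variables range over the solutions of (3). The vectors

$$\Big((x^j+\alpha\tau_j+Rf^j-x^{j+1})_{j=1,\dots,J},\ \sum_j\tau_j\Big)$$

form a polyhedral cone that does not contain $(0,1)$. By separation there are $L^1,\dots,L^J$ such that

$$\sum_j(L^j-L^{j-1})\cdot x^j+\sum_j\big[L^j\cdot(\alpha\tau_j+Rf^j)+\tau_j\big]\le0$$

for all these values of the variables. Taking one $x^j$, or one pair $(\tau_j,f^j)$, nonzero at a time gives (5).

Let $x\ne0$. Put $f(\tau)=(I-P')^{-1}(x+\alpha\tau)$ and

$$\tau=\max_j\frac{w_j(f(0))}{1-\rho_j}>0.$$

For a maximizing $j$ we have $f(\tau)/\tau\in F_j$ and $\alpha+Rf(\tau)/\tau=-x/\tau$. Hence $\Phi(x)\ge L^j\cdot x\ge\tau>0$.

If station $j$ is empty in state $x$, then $L^j\cdot x\le L^{j-1}\cdot x$. Moving backward around the ring shows that the maximum defining $\Phi(x)$ is attained at a nonempty station $j$. That station works at full rate, so $\dot D\in F_j$. Thus $\frac{d}{dt}\Phi(Q(t))\le-1$ at almost every $t$ with $Q(t)\ne0$. The trajectory therefore reaches zero and stays there. $\square$

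### 3.2 Necessary conditions for stability

**Theorem 2** *If a ring satisfies (1) and RLP is feasible, then the ring is not globally stable.*

**Proof:** Start from $x^1$ and repeat phases $1,\dots,J$ forever. In phase $j$, serve the amounts $f^j$ at constant rates over a time $\tau_j$. If $\tau_j=0$, then $f^j=0$. The state moves along the segment from $x^j$ to $x^{j+1}$, so this defines a feasible process $D^0$. Let $D\ge D^0$ be the work-conserving process of Lemma 1.

We claim that $D=D^0$ on $\sigma_j$ throughout every occurrence of phase $j$. The equality holds at time zero. If it holds at the start of a phase $j$, then by Lemma 2(a) it holds until the end of that phase. At that moment $Q^0=x^{j+1}$ vanishes on $\sigma_{j+1}$, and no station other than $j$ and $j+1$ feeds $\sigma_{j+1}$. Lemma 2(b) gives $D=D^0$ on $\sigma_{j+1}$ at the start of phase $j+1$. The claim follows by induction.

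Choose $j$ with $\tau_j>0$. Under $D$, station $j$ works at full rate on arbitrarily late intervals of length $\tau_j$. If $Q$ were eventually zero, we would eventually have $\dot D=\bar\alpha$, and station $j$ would work at rate $\rho_j<1$. $\square$

Together, the two theorems give our main positive result.

**Theorem 3** *For a ring with any number of stations, the following are equivalent:*

1. *The network is globally stable.*
2. *The load condition (1) holds and RLP is infeasible.*
3. *The load condition (1) holds and (5) has a solution.*

### 3.3 Networks built from rings

Suppose that every strongly connected component of the station graph is a single station or a directed cycle. The proof of Lemma 3 below shows that this is the same as saying that no station lies on two directed cycles. Order the components so that fluid moves only forward. Regard each one as a ring in which class $k$ has arrival rate $\alpha_k+\sum_l\bar\alpha_lP_{lk}$, the sum being over the classes of earlier components. The loads $\rho_j$ are unchanged.

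**Corollary 1** *Such a network is globally stable if and only if (1) holds and RLP is infeasible for each component. In that case it has a convex piecewise linear Lyapunov function.*

**Proof:** Assume (1), and suppose that RLP is feasible for some component. Define $D^0$ on that component as in Theorem 2. Start the earlier components empty and put $D^0(t)=\bar\alpha t$ on them. Put $D^0=0$ on the later ones. Let $D\ge D^0$ be work-conserving. By Lemma 2(b), $D=D^0$ on the earlier components, so the proof of Theorem 2 applies.

Now suppose that every RLP is infeasible, and let $\Phi_i$ be the function of Theorem 1 for component $i$. At almost every time at which $i$ is the first nonempty component, the earlier queues have derivative zero and are served at the rates $\bar\alpha$. Then $\Phi_i$ decreases at rate at least one. The derivatives of the later functions are bounded by a constant $H$. If $c_i=1+H\sum_{i'>i}c_{i'}$, then $\sum_ic_i\Phi_i$ decreases at rate at least one whenever $Q\ne0$. $\square$

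## 4 Networks with two intersecting cycles

We now construct networks in which the trajectories that never drain correspond to runs of a discrete system. Section 5 programs that system.

### 4.1 Reduction to three stations

Consider two graphs on stations $A,B,C$:

- $G_0$ has the arcs $A\to B$, $B\to C$, $C\to A$ and $A\to C$.
- $G_1$ has the arcs $A\to C$, $C\to A$, $B\to C$ and $C\to B$.

**Lemma 3** *Suppose that some vertex of $G$ lies on two directed cycles. There is a $\delta\in\{0,1\}$ such that every network on $G_\delta$ with deterministic routes can be effectively converted into a network on $G$ with deterministic routes. The new network is globally stable if and only if the original is. If the new network has a quasi-convex Lyapunov function, so does the original.*

**Proof:** Some strongly connected component is neither a vertex nor a cycle. A shortest cycle $Z$ in such a component has no chord, so the component has a vertex outside $Z$. Hence there is a path that leaves $Z$ at a vertex $u$, visits one or more distinct vertices outside $Z$, and returns to $Z$ at a vertex $u'$. In particular, $u$ lies on two cycles.

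Let $B$ be a vertex of this path outside $Z$. If $u\ne u'$, take $A=u$ and $C=u'$. If $u=u'$, take $C=u$ and let $A$ be another vertex of $Z$. In the first case $G$ contains a subdivision of $G_0$, and in the second a subdivision of $G_1$.

It remains to show that one arc $i\to j$ can be subdivided. Insert a new station, with a new class for each move from $i$ to $j$. Give the new classes a common service rate $\bar\mu$ larger than all the existing rates. Every original work-conserving trajectory extends to the new network with the new station empty. So instability carries over to the new network, and Lyapunov functions restrict to the original one.

Conversely, take a work-conserving trajectory of the new network. While the new station is nonempty, it feeds $j$ at rate $\bar\mu$, which is faster than $j$ can release fluid. The times at which the new station is nonempty and $j$ is empty therefore form a null set. Counting the contents of each new class as part of the class that follows it gives a work-conserving trajectory of the original network. $\square$

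### 4.2 Cell networks

Fix $\delta\in\{0,1\}$ and a positive integer $\beta$, and put $N=2\beta+20$. A *cell network* has finitely many deterministic routes, each a sequence of *cells*. Every cell has a *credit* $\gamma$ and is of one of four types:

- a *plain* cell has any rational credit in $[-1,1]$;
- a *free* cell has credit $0$;
- a *heavy* cell has credit $0$;
- a *short* cell has credit $2$.

Each route begins and ends with a plain cell of credit $0$. If there are $\ell$ cells in total, each route has arrival rate $\lambda=1/(N\ell)$.

A cell consists of the seven classes, or *stages*, in the table below, visited in order. Here $b=\beta$ for a heavy cell, $b=0$ otherwise, and $h=\delta+b+2$. In a short cell, $\delta$ is replaced by $0$. Stages with service time zero are deleted. In particular, a short cell has only stages 1, 5, 6 and 7, and does not visit $B$. The result is a network on $G_\delta$.

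| Stage | Station | Service time | Offset $(\omega^A,\omega^B,\omega^C)$ | Drop $(\Delta^A,\Delta^B,\Delta^C)$ |
|---|---|---|---|---|
| 1 | $A$ | $h$ if free, otherwise $1$ | $(0,0,0)$ | $(h,0,0)$; if short, $(2,4,0)$ |
| 2 | $C$ | $\delta$ | $(h,0,0)$ | $(0,0,\delta)$ |
| 3 | $B$ | $\delta+b$ | $(h,0,\delta)$ | $(0,\delta+b,b)$ |
| 4 | $B$ | $2-\gamma$ | $(h,h-2,h-2)$ | $(0,4,0)$ |
| 5 | $C$ | $2$ | $(h,h+2,h-2)$ | $(0,1,2)$ |
| 6 | $C$ | $1$ | $(h,h+3,h)$ | $(0,N-h-4,N-h-1)$ |
| 7 | $A$ | $N-h$ | $(h,N-1,N-1)$ | $(N-h,1,1)$ |

For a class $k$, let $r_k$ be the number of cells from its own to the end of its route, inclusive. For $j\in\{A,B,C\}$ define

$$L^j_k=Nr_k-\omega^j_k>0,\qquad V(x)=\max_jL^j\cdot x.$$

The drop $\Delta^j_k$ in the table is $L^j_k$ minus the entry of $L^j$ at the next class, which is taken to be zero at the exit. Since $L^j\cdot\alpha=\lambda N\ell=1$,

$$\frac{d}{dt}L^j\cdot Q=1-\sum_k\Delta^j_k\dot D_k. \tag{6}$$

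The table shows that $\Delta^j_k\ge m_k\mathbf 1\{k\in\sigma_j\}$. Call $k$ *neutral for $j$* if equality holds. The neutral classes are:

- for $A$, all classes except stage 1 of the non-free cells;
- for $B$, stages 1, 2 and 3, except stage 1 of the short cells;
- for $C$, stages 1 to 5, except stage 3 of the heavy cells.

For each $j$ some class is not neutral, so $\rho_j<\lambda\sum_k\Delta^j_k=1$. By (6), while $j$ is nonempty the function $L^j\cdot Q$ is nonincreasing, and it is constant exactly when only classes neutral for $j$ are served.

The offsets also give the following comparisons:

$$\begin{aligned}&L^A_k\le L^C_k\quad(k\notin\sigma_A),\ \text{with equality exactly in stage 6};\\ &L^B_k\le L^C_k\quad(k\notin\sigma_B);\qquad L^C_k\le L^B_k\quad(k\notin\sigma_C);\\ &L^A_k\ge L^B_k=L^C_k\quad(k\in\sigma_A).\end{aligned} \tag{7}$$

Whether one, two or three stations are nonempty, (7) implies that the maximum defining $V$ is attained at a nonempty station. Hence $V$ is nonincreasing along work-conserving trajectories.

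We next define the discrete system. An *itinerary* on a route consists of an entry date $d\in\mathbb Z$ and an increasing list of the route's cells that includes all the non-free ones. Fluid with this itinerary occupies the listed cells at dates $d,d+1,\dots$, and then leaves.

Assign a nonnegative mass to every itinerary. The *configuration* $z_d$ is the vector of masses in the cells at date $d$. We identify it with the fluid state that has these masses in stage 6. The assignment is a *play* if

1. the mass $\iota_d$ entering at date $d$ is the same on all routes;
2. the *value* $V(z_d)=L^C\cdot z_d$ is positive and does not depend on $d$.

A unit of mass has value between $N/2$ and $N\ell$.

Write $|z|$ for the total mass, $y(z)$ for the mass in heavy cells, and $\gamma\cdot z$ for the total credit. Call $z$ *admissible* if

$$\gamma\cdot z\ge0,\quad\text{and all short cells are empty whenever }\beta y(z)>4|z|. \tag{8}$$

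Call $z$ *safe* if it is admissible and either $y(z)=0$ or $\beta y(z)>4|z|$.

### 4.3 From trajectories to plays

**Proposition 1** *If a cell network is not globally stable, it has a play in which all configurations are admissible and*

$$\iota_d\ge\frac{|z_{d'}|}{4\ell^2}\qquad\text{for all }d,d'. \tag{9}$$

**Proof:** *Step 1: a trajectory on which $V$ is constant.* Suppose that there were $T$ and $\theta<1$ such that $V(Q(T))\le\theta$ for every work-conserving trajectory with $V(Q(0))=1$. The rescaling $Q(ct)/c$ preserves work-conserving trajectories, so every one of them would be zero from time $TV(Q(0))/(1-\theta)$ on.

Hence for each $i$ there is a work-conserving trajectory with $V(Q(0))=1$ and $V(Q(2i))\ge1-1/i$. Shift it by $i$ and take a locally uniform subsequential limit. Feasibility and work conservation pass to the limit. We obtain a trajectory $Q$, defined on all of $\mathbb R$, with $V(Q)\equiv1$. Since $Q$ is bounded and $\rho_j<1$, the intervals on which a station stays nonempty have bounded length.

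Say that $j$ *leads* at time $t$ if it is nonempty and $L^j\cdot Q(t)=1$. Some station leads at every time. Suppose that $j$ leads at $t$, and let $s$ be the last earlier time at which $j$ is empty. On $[s,t]$ the function $L^j\cdot Q$ is nonincreasing and at most one. Therefore:

$(*)$ *$L^j\cdot Q=1$ on $[s,t]$, and only classes neutral for $j$ are served there.*

In particular, stages 6 and 7 are served only while $A$ leads. Below we follow fluid in first-in first-out order within each class, and ignore null sets.

*Step 2: decomposition into rounds.* Call a time a *tick* if all the fluid is in stage 6. Station $C$ leads at every tick. If $A$ leads at some time, then by $(*)$ and (7) the last earlier time at which $A$ is empty is a tick. Since $Q$ is bounded, fluid exits through stage 7 in every sufficiently long interval. So the ticks are unbounded in both directions.

Between any two ticks $s<t$, station $C$ is empty at some time. Otherwise $(*)$ would show that stage 6 is not served in $[s,t]$. Station $C$ could then work only on fluid that arrived after $s$. That provides at most $\rho_C(t-s)$ units of work, contradicting work conservation. Since $Q$ is Lipschitz and bounded away from zero, the ticks are uniformly separated. List them as $t_d$, $d\in\mathbb Z$, and let $z_d=Q(t_d)$.

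Fix a round $[s,t]=[t_{d-1},t_d]$. If $A$ leads at a time in $(s,t)$, then the last earlier time at which it is empty is a tick, and so equals $s$. Hence there is an $s'\in[s,t]$ such that $A$ leads throughout $(s,s')$ and nowhere in $(s',t]$. Stage 1 of a non-free cell is not served in $[s,s']$, and stages 6 and 7 are not served in $[s',t]$.

It follows that fluid which passes stage 1 of a non-free cell during the round is still in that cell at time $t$. Also, since $C$ empties, all the fluid present at $s$ moves to a later cell or exits. Thus the $z_d$ are the configurations of a play with $\iota_d=\lambda(t-s)$.

All the fluid of $z_{d-1}$ passes stage 7, so $t-s\ge N|z_{d-1}|/2$. Every configuration satisfies $1/(N\ell)\le|z|\le2/N$. Hence $\iota_d\ge1/(2N\ell^2)$, which gives (9).

*Step 3: the credit.* Let $s''$ be the last time before $t$ at which $C$ is empty. On $[s'',t]$, station $C$ works at full rate and serves only stages 2 and 5. In each cell, stage 6 starts empty and is not served, while stage 5 is empty at both ends. So stage 5, and stage 4 if present, each serve exactly the mass that $z_d$ has in that cell. Stage 3 serves at least as much as stage 2, because it is empty at $t$.

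On this interval, the work of $B$ minus the work of $C$ is therefore at least $-\gamma\cdot z_d$. The difference is also at most zero, so $\gamma\cdot z_d\ge0$.

*Step 4: the short cells.* Suppose that $z_d$ has positive mass in a short cell. No fluid changes cell or exits in $[s',t]$. So this mass keeps $A$ or $C$ nonempty at every time in $[s',t]$.

The fluid in the heavy cells of $z_d$ passes stage 3 after $s'$. That stage is not neutral for $C$, so it is served while $B$ leads. Hence $B$ leads on a subset of $[s',t]$ of measure at least $\beta y(z_d)$.

On this subset, $A$ or $C$ works at full rate, and these stations serve only stages 1 and 2. Those two stages require at most $4$ units of time per unit of fluid. Hence $\beta y(z_d)\le4|z_d|$, which proves (8). $\square$

### 4.4 From plays to trajectories

**Proposition 2** *Let $z_{d-1},z_d$ be consecutive configurations of a play, with $z_d$ safe. Some work-conserving trajectory goes from $z_{d-1}$ to $z_d$ with $V$ constant, in time at least $N|z_{d-1}|/2$. Consequently, a cell network with a play whose configurations are all safe is not globally stable.*

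**Proof:** The play gives each unit of fluid in $z_{d-1}$ a destination cell, or sends it out. New arrivals have the first cell of their route as destination. We plan three phases.

- *Phase $A$.* Move the fluid of $z_{d-1}$ to stage 1 of its destination, or out of the network. New arrivals wait in stage 1.
- *Phase $B$,* used only if $y(z_d)>0$. Move all fluid, including the arrivals during the phase, to stage 4 of its cell. By safety, none of it is in a short cell.
- *Phase $C$.* Move all fluid, including the arrivals during the phase, to stage 6 of its cell.

Let the length $\tau$ of phase $j$ equal the work that the phase requires of station $j$. This is an equation $\tau=c+c'\tau$ with $c\ge0$ and $0\le c'\le\rho_j<1$, so it has a unique solution, which is nonnegative.

Phase $j$ uses only classes neutral for $j$, and so preserves $L^j\cdot Q$. We have $L^A=L^C$ in stage 6, $L^A=L^B=L^C$ in stage 1, and $L^B=L^C$ in stage 4. Thus the final state has the value $v$ of the play. It agrees with $z_d$ except possibly in the common mass of the first cells, and therefore it equals $z_d$.

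In phase $j$, no station has more work than $j$:

- In phase $A$, each cell that a unit of fluid leaves gives $A$ at least $N-h>4$ units of work. It gives $B$ and $C$ at most $4$ each.
- In phase $B$, each unit gives $C$ work $\delta$ and gives $B$ at least as much. The work of $A$ is at most $3|z_d|$, while that of $B$ is at least $\beta y(z_d)>4|z_d|$.
- In phase $C$, each unit gives $A$ no more work than it gives $C$. The work of $C$ minus the work of $B$ equals $\gamma\cdot z_d\ge0$.

Performing a phase at constant rates is therefore feasible. Extend it by idling, and apply Lemma 1 from its initial state. By Lemma 2(a), the resulting work-conserving process serves $\sigma_j$ exactly as planned, and it serves the other classes at least as much as planned. The planned final state $x$ is supported on $\sigma_j$, so the actual final state $\tilde x$ satisfies $\tilde x\ge x$. The phase starts with $V=v$, so

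$$v\ge V(\tilde x)\ge L^j\cdot\tilde x\ge L^j\cdot x=v.$$

Since $L^j>0$, we get $\tilde x=x$, and $V$ is constant during the phase.

Concatenating the phases gives the trajectory. Phase $A$ alone lasts at least $N|z_{d-1}|/2\ge v/(2\ell)$. So if all configurations are safe, the rounds join into a trajectory on $[0,\infty)$ that never reaches zero. $\square$

## 5 On the power of algorithms and of convex Lyapunov functions

### 5.1 Encoding a recurrence

A *mixed recurrence* consists of an integer $q$, a set $I\subseteq\{1,\dots,q\}$, and finitely many non-strict rational affine inequalities in $(\xi(t),\xi(t-1))$. A *solution* is a sequence $\xi(t)\in[0,1]^q$, $t\in\mathbb Z$, that satisfies the inequalities for every $t$ and has $\xi_r(t)\in\{0,1\}$ for $r\in I$.

**Proposition 3** *From a mixed recurrence and $\delta\in\{0,1\}$, one can compute a cell network on $G_\delta$ that is globally stable if and only if the recurrence has no solution.*

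**Proof:** Introduce $X_0(t)>0$ and put $X_r(t)=\xi_r(t)X_0(t)$. Add the requirement $X_0(t)=X_0(t-1)$, written as two inequalities. The recurrence becomes a list of $K$ *tests*. A *binary test* requires $X_r(t)\in\{0,X_0(t)\}$ for one $r\in I$. A *linear test*, after scaling, has the form

$$\sum_{r=0}^q\big(a_rX_r(t)+\tilde a_rX_r(t-1)\big)\ge0,\qquad\sum_{r=0}^q(|a_r|+|\tilde a_r|)\le1. \tag{10}$$

*The network.* Let $p=5K+6$. Each of the routes $0,\dots,q$ consists of one plain cell, then $p-1$ free cells, then $2p$ non-free cells numbered $0,\dots,2p-1$. Routes $1,\dots,q$ have one extra free cell between cells 4 and 5. The numbered cells are plain with credit $0$, with these exceptions:

- On all these routes, cells $0,\dots,4$ are short.
- On route 0, cells $5,10,\dots,p-1$ are heavy.
- If test $g\in\{1,\dots,K\}$ is the binary test for $r$, then cells $5g+1$, $5g+2$, $5g+3$ of route $r$ are short, heavy, short.
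- If test $g$ is the linear test (10), then on each route $r$ cell $5g+1$ has credit $a_r$ and cell $p+5g+1$ has credit $\tilde a_r$. Cell $5g+2$ of route 0 has credit $1$.

Let $\ell_0$ be the number of cells so far. Add a *balancing route*, made of $\ell_0^2+1$ free cells between two plain cells of credit $0$. Finally, take $\beta=17\ell^3$.

Say that fluid is *released* on the date at which it occupies cell 0. Fluid that enters one of the routes $0,\dots,q$ at date $d$ is released at one of the dates $d+1,\dots,d+p$, and each of these is possible. Call fluid *late* if it stops in the extra free cell, and *early* otherwise. All fluid on route 0 is early.

*Instability gives a solution.* Take the play of Proposition 1, and let $\iota=\inf_d\iota_d>0$. By (9) and $p\le\ell$, if $y(z_d)\ge\iota/p$ then

$$\beta y(z_d)\ge17\ell^2\iota>4|z_d|,$$

so the short cells are empty at date $d$.

Call a date *major* if mass at least $\iota/p$ is released on route 0 at that date. Among any $p$ consecutive dates, one is major. If $d$ is major, the short cells are empty at dates $d+5,d+10,\dots,d+p-1$. Released fluid spends five consecutive dates in short cells. Hence nothing is released, on any route, at dates $d+1,\dots,d+p-1$. It follows that $d+p$ is major.

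The major dates are unbounded below, so all releases occur in one residue class modulo $p$. We may take it to be the multiples of $p$. The *batch* released at date $tp$ is the fluid that entered during the preceding $p$ dates. It has the same mass $X_0(t)\ge p\iota$ on each route. Let $X_r(t)$ be the early part of this batch on route $r$.

At date $tp+i$, for $6\le i<p$, the early fluid of batches $t$ and $t-1$ is in cells $i$ and $p+i$. The late fluid is one cell behind, and older batches have left. All other fluid is in plain or free cells of credit $0$.

If test $g$ is linear, the total credit at date $tp+5g+1$ is the left side of the first inequality in (10). So the test holds.

Suppose that test $g$ is the binary test for $r$. At date $tp+5g+2$, the early part of batch $t$ on route $r$ is in a heavy cell and the late part is in a short cell. At the next date the roles are reversed. One of the two parts has mass at least $p\iota/2\ge\iota/p$, so the other is zero. Thus all tests hold, and $\xi_r=X_r/X_0$ is a solution.

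*A solution gives instability.* We associate a play $\Pi(\xi)$ with any sequence $\xi(t)\in[0,1]^q$. Let $\iota_d=1$ for all $d$, release fluid at the multiples of $p$, and let a fraction $\xi_r(t)$ of batch $t$ on route $r$ be early.

Routes $0,\dots,q$ hold mass at most $\ell_0$, so their contents have value $v_d\le N\ell_0^2$. On the balancing route, let all fluid spend exactly one date in the free cells. Of the unit mass that is there at date $d$, put $v_d/(N\ell_0^2)$ in the last free cell and the rest in the first. The unit values of these two cells differ by $N\ell_0^2$, so the total value is constant. This is a play with $|z_d|\le\ell$, and its configurations depend affinely on $\xi$.

We claim:

$(**)$ *In $\Pi(\xi)$, the configuration $z_d$ is safe unless $d=tp+5g+i$ for some $1\le i\le4$ and some test $g$ that fails at $t$.*

A whole batch has mass $p$, and $\beta p>4\ell$. There are four kinds of dates.

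- At dates $tp,\dots,tp+4$, the heavy cells are empty and all occupied cells have nonnegative credit.
- At dates $tp+5,tp+10,\dots,tp+p-1$, a whole batch of route 0 is in a heavy cell, the short cells are empty, and the credit is zero.
- During a binary test that holds, only the tested batch can occupy a heavy cell or a cell of nonzero credit, and it lies entirely in one cell.
- During a linear test that holds, the heavy cells are empty. The credit is nonnegative at the first date, by (10). At the second date, route 0 contributes $p$ and the late fluid contributes at least $-p$. At the remaining two dates the credit is zero.

This proves $(**)$. If $\xi$ is a solution, all configurations are safe, and Proposition 2 applies. $\square$

### 5.2 Undecidability

We use Hooper's theorem [13]: no algorithm decides whether a given Turing machine has a configuration from which it runs forever, where the tape may contain infinitely many nonblank symbols. The encoding of a tape by two real numbers below is standard; see Kari [14]. The use of immortality problems to study stability goes back to Blondel, Bournez, Koiran, Papadimitriou and Tsitsiklis [2].

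**Theorem 4** *Let $G$ be a fixed graph in which some vertex lies on two directed cycles. No algorithm decides whether a network on $G$, with rational data and deterministic routes, is globally stable.*

**Proof:** Consider a Turing machine with alphabet $\{0,\dots,\kappa-1\}$, and put $\phi_s(x)=(2s+x)/(2\kappa)$. These maps are injective and send $[0,1]$ to disjoint subintervals of $[0,1]$.

We form a mixed recurrence with two real coordinates $\xi_L,\xi_R$, and one binary coordinate for each pair consisting of a state and a scanned symbol. Linear inequalities require that exactly one binary coordinate equals one, that it is not a halting pair, and that successive states follow the machine's rules.

If the pair at time $t-1$ writes $s$ and moves right, and the symbol scanned at time $t$ is $s'$, we require

$$\xi_L(t)=\phi_s(\xi_L(t-1)),\qquad\xi_R(t-1)=\phi_{s'}(\xi_R(t)).$$

Left moves are symmetric. To write such a conditional equation linearly, bound the absolute difference of its two sides by $2-\chi(t-1)-\chi'(t)$, where $\chi,\chi'$ are the two binary coordinates involved.

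An infinite run gives a solution for $t\ge0$, with a half-tape $s_1s_2\dots$ encoded as $\lim_i\phi_{s_1}\circ\dots\circ\phi_{s_i}(0)$. Shifting and compactness give a solution on $\mathbb Z$.

Conversely, the $\phi_s$ are injective with disjoint images, so in any solution a revisited square shows the symbol last written there. The solution therefore describes an infinite run from a suitable tape. Hooper's theorem, Proposition 3 and Lemma 3 complete the proof. $\square$

### 5.3 A stable network with no convex Lyapunov function

Theorem 4 does not by itself exclude convex Lyapunov functions, since these could have arbitrarily many pieces. We exclude them directly.

**Theorem 5** *If some vertex of $G$ lies on two directed cycles, there is a globally stable network on $G$ that has no quasi-convex Lyapunov function.*

**Proof:** Consider the recurrence with one binary coordinate and the constraint $\xi(t)=1/2$. List the binary test first. There is no solution, so the cell network of Proposition 3 is globally stable.

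Let $z_d$ be the configurations of $\Pi(\xi)$ for $\xi\equiv1/2$. They have period $p$. Let $z^0_d$ and $z^1_d$ be the configurations obtained by changing $\xi(0)$ to $0$ and to $1$. Early and late fluid first separate at date 5, and configurations are affine in $\xi$. Hence

$$z^0_4=z^1_4=z_4,\qquad z_{10}=\tfrac12(z^0_{10}+z^1_{10}).$$

By $(**)$, $z^0_d$ and $z^1_d$ are safe for $5\le d\le10$, and $z_d$ is safe for $11\le d\le p+4$. Proposition 2 gives nonzero work-conserving trajectories from $z_4$ to each of $z^0_{10}$ and $z^1_{10}$, and from $z_{10}$ to $z_{p+4}=z_4$. A quasi-convex Lyapunov function would satisfy

$$\Phi(z_4)>\max\{\Phi(z^0_{10}),\Phi(z^1_{10})\}\ge\Phi(z_{10})>\Phi(z_4),$$

which is impossible. Lemma 3 transfers the example to $G$. $\square$

Corollary 1 and Theorems 4 and 5 give the full classification.

**Corollary 2** *For a finite directed graph $G$ without loops, the following are equivalent:*

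1. *No vertex of $G$ lies on two directed cycles.*
2. *Global stability of networks on $G$ is decidable in polynomial time.*
3. *Global stability of networks on $G$ is decidable.*
4. *Every globally stable network on $G$ has a convex piecewise linear Lyapunov function.*
5. *Every globally stable network on $G$ has a quasi-convex Lyapunov function.*

## 6 Conclusions

The two-station theory of [1] depends on the fact that two stations form a ring. Linear programming and convex Lyapunov functions remain exact on rings of any length, and on feedforward arrangements of rings. Once two cycles share a station, no algorithm decides global stability, and convex Lyapunov functions miss some stable networks. Adding one reverse arc to a three-station ring is enough.

By [6], the ring test is also sufficient for stability of the corresponding stochastic networks, under the assumptions made there. We have not proved a stochastic converse. Our undecidability result needs an unbounded number of classes, and it does not exclude exact conditions for special families of routes on other graphs.
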